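\documentclass[a4paper,USenglish,cleveref,autoref]{lipics-v2019}

\title{Space-time trade-offs for monotone tensor network contraction}
\author{Claude}{}{}{}{}
\date{Autonomous unpublished manuscript}
\authorrunning{Claude}
\Copyright{Claude}
\ccsdesc[500]{Theory of computation~Algebraic complexity theory}
\keywords{tensor networks, contraction trees, slicing, space-time trade-offs, monotone circuits}
\nolinenumbers
\hideLIPIcs

\newcommand{\E}{\mathbb{E}}
\newcommand{\Inf}{\mathrm{Inf}}

\begin{document}

\maketitle

\begin{abstract}
We study the time needed to contract a tensor network in limited working space. Our model is that of monotone programs, which treat the tensor entries as generic and use no cancellation.
We show that contraction trees do not capture this cost. There are networks of $n$ matrices of size $2\times2$, joined by hyperedges, on which a program that varies the contraction order from term to term uses quasi-polynomial space, while any program that follows a single tree needs superpolynomially more time or space $2^{n^{\Omega(1)}}$.
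We also determine how large the gap can be at bond dimension two. Up to lower-order factors, a program with time $N$ and space $S$ can be replaced by a sliced contraction tree with time $N^{1+\varepsilon}$ and space $S^{K}$, and the best possible exponent is $K=(1/\varepsilon)^{1\pm o(1)}$.
Finally, we find the trade-off for $d$-dimensional grids of any bond dimension $D$, including squares and cubes. If the cross-section has $W$ wires and the length is $\ell$, then the optimal time in space $D^{W-\Delta}$ is $D^{W+\Delta\log_2(\ell/\Delta^{1/(d-1)})\pm O(\Delta)}$, provided $\Delta$ is not too close to $0$ or $W$.
\end{abstract}

\section{Introduction}

Tensor network contraction is the main step in many classical simulations of quantum circuits and lattice models.
Markov and Shi~\cite{MS08} related its cost to the treewidth of the line graph.
O'Gorman~\cite{OG19} expressed the time and space of a series of pairwise contractions through the vertex and edge congestions of a \emph{contraction tree}.
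Large contractions often do not fit in memory. The usual remedy is \emph{slicing}: one fixes some indices, contracts what is left, and sums over the fixed values~\cite{Ped17,Vil19,Jet22}.
Slicing can be nested, as in recursive conditioning~\cite{Dar01} and in the simulation algorithm of Aaronson and Chen~\cite{AC17}.

We take up two questions that arise from~\cite{OG19}.
The lower bounds there apply to algorithms that multiply whole tensors, so it is open whether a contraction tree is still the right object once partial results may be discarded and recomputed.
That paper also asks how space trades against time on two- and three-dimensional grids. It poses the question for the two congestions, and we consider it with slicing and recomputation allowed.

We work with \emph{monotone programs}. These are arbitrary sequences of scalar additions and multiplications, with positive constants, that compute the value of the network as a polynomial in the tensor entries.
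The entries themselves may be complex. They are read-only and do not count toward the space.
Any combination of pairwise contraction, slicing, caching and recomputation is monotone. Fast matrix multiplication is not, and neither is a method that relies on special structure in the tensors.
A monotone program assembles each term of the sum according to some contraction tree. We call it a \emph{single-tree program} if one tree serves for all terms.
The \emph{sliced contraction trees} of Section~\ref{sec:sliced}, which formalize nested slicing, give single-tree programs.

Our first result is that one tree is not always enough. Throughout, $n$ is the number of tensors and $\log$ is to base $2$.

\begin{theorem}\label{thm:separation}
The following hold for tensor networks of bond dimension $2$ with hyperedges, in which every tensor is a $2\times2$ matrix.
\begin{enumerate}
\item There is an infinite family of networks that have monotone programs with time $N$ and space $2^{O(\log^3n)}$, but for which every single-tree program with time $Nn^{O(1)}$ needs space $2^{n^{\Omega(1)}}$.
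\item For each sufficiently small fixed $\varepsilon>0$, there is an infinite family of networks that have monotone programs with time $N=2^{n^{\Theta(1)}}$ and space $S=N^{\Theta(1)}$, but for which every single-tree program with time $N^{1+\varepsilon}n^{O(1)}$ needs space $S^K$, where $K=\varepsilon^{-1}2^{-O(\sqrt{\log(1/\varepsilon)})}$.
\end{enumerate}
\end{theorem}

A slice is a subcube of the set of index values. The programs in Theorem~\ref{thm:separation} instead process the neighborhoods of the words of a Hamming code. They choose the contraction order for each term according to where that term differs from the codeword.
Our second result shows that no monotone method gains much more.

\begin{theorem}\label{thm:simulation}
Suppose that a tensor network of bond dimension $2$, possibly with hyperedges and parallel wires, has a monotone program with time $N$ and space $S$. For every $0<\varepsilon\le1/2$, it has a sliced contraction tree with time $N^{1+\varepsilon}n^{O(1/\varepsilon)}$ and space $(nS\log N)^{O(\varepsilon^{-1}\log(1/\varepsilon))}$. The implied constants are absolute.
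\end{theorem}

Thus, if the time exponent may grow by a factor $1+\varepsilon$, insisting on one tree costs a factor $(1/\varepsilon)^{1\pm o(1)}$ in the space exponent in the worst case.
On grids, sliced contraction trees turn out to be nearly optimal, and we can give the trade-off explicitly.

\begin{theorem}\label{thm:grid}
Fix $d\ge2$. Consider the grid $[\ell]\times[L]^{d-1}$ with $\ell\ge L$ and bond dimension $D\ge2$, and let $W=L^{d-1}$. Suppose that $L^{d-2}+\log^2n\le\Delta\le W-\log n$. Then the least time $N$ of a monotone program that contracts the grid in space $D^{W-\Delta}$ satisfies
\[
\log_DN=W+\Delta\log\frac{\ell}{\Delta^{1/(d-1)}}\pm O(\Delta),
\]
where the constant depends only on $d$. The upper bound is attained by a sliced contraction tree.
\end{theorem}

The ordinary sweep takes time and space about $D^W$.
For $D=2$, the theorem says that halving the space $\Delta$ times multiplies the time by $\Theta(L/\Delta)^\Delta$ on an $L\times L$ grid and by $\Theta(L/\sqrt\Delta)^\Delta$ on an $L\times L\times L$ grid.

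The closest earlier upper bound is that of Aaronson and Chen~\cite{AC17}. For general circuits they pay a factor of about the depth for each halving of the space, and they also give improvements for nearest-neighbor circuits. Our grid algorithm starts from their recursion.
Deeds, Merkl, Pichler and Suciu~\cite{DMPS25} compare classes of space-bounded plans for sum-product queries and leave lower bounds open.
Our lower bounds use the parse trees of Jerrum and Snir~\cite{JS82}.
For fixed graphs, parse trees show that treewidth and treedepth govern monotone circuit and formula size~\cite{KPR23}, and there is a similar result for bounded depth~\cite{BCCD25}. These results place no bound on space.
With bounded space, lower bounds are known for particular transitive closure algorithms~\cite{Tom82}, for monotone circuits of constant width~\cite{AJS09}, and for narrow monotone branching programs that multiply a chain of matrices~\cite{DR26}.
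The idea of subdividing time recursively and inspecting the memory at the division points appears in the work of Beame, Beck and Impagliazzo~\cite{BBI12} on resolution over long grids.
Using several decompositions for one instance is the basis of Marx's submodular width~\cite{Mar13}, where the gain comes from sparsity of the input. Our tensors are dense, and our programs do not depend on their entries.
Covering codes have been used before in exponential-time search~\cite{Dan02}.

Section~\ref{sec:background} fixes notation, and Section~\ref{sec:costs} defines the cost model and extracts trees from programs.
Section~\ref{sec:sliced} describes sliced contraction trees.
Section~\ref{sec:orders} proves Theorems~\ref{thm:separation} and~\ref{thm:simulation}, and Section~\ref{sec:grids} proves Theorem~\ref{thm:grid}.
Sections~\ref{sec:extensions} and~\ref{sec:conclusion} contain extensions and open problems.
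Appendix~\ref{app:cube} supplies a geometric fact needed when the grid is a cube.

\section{Background}\label{sec:background}

We write $[k]=\{1,\dots,k\}$ and $a^+=\max(a,0)$. For a vector $\mu$ and a set $F$, we write $\mu(F)=\sum_{e\in F}\mu_e$. Shannon entropy in bits is denoted by $H$, and the binary entropy function by $H_2$.

\subsection{Tensor networks and contraction trees}

\begin{definition}[Tensor network]
A \emph{tensor network} of bond dimension $D$ is a hypergraph $G=(V,E)$ with a tensor $\mathbf M_v$ at each vertex, indexed by the assignments of values in $[D]$ to the hyperedges at $v$. The hyperedges are called \emph{wires}, and each is incident to at least two vertices. For $x\in[D]^E$ and $U\subseteq V$, let $\mathbf M_x[U]$ be the product over $v\in U$ of the entry of $\mathbf M_v$ selected by $x$. The \emph{value} of the network is
\[
Z_G=\sum_{x\in[D]^E}\mathbf M_x[V].
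\]
\end{definition}

We regard the entries as distinct indeterminates and assume that $n=|V|\ge3$. Parallel wires are allowed, so $D=2$ covers all bond dimensions that are powers of two. The set of wires touching both $U$ and $V\setminus U$ is denoted by $\partial U$.

\begin{definition}[Contraction tree~\cite{OG19}]
A \emph{contraction tree} is a rooted binary tree $T$ with leaf set $V$. We call its internal vertices \emph{nodes}. The \emph{routing} of a wire is the smallest subtree containing the leaves incident to it. For a node or edge $\pi$ of $T$, let $E_\pi$ be the set of wires whose routings contain $\pi$.
\end{definition}

The number $|E_\pi|$ is the congestion of $\pi$. Deleting $\pi$ divides $V$ into two or three \emph{sides}, and $E_\pi$ consists of the wires that touch more than one side. If the node $u$ is an end of the edge $f$, then $E_f\subseteq E_u$.

\subsection{Isoperimetry}

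Let $A$ be a set of $vL^k$ vertices of the grid $[L]^k$. Then
\begin{equation}\label{eq:iso}
|\partial A|\ge4v(1-v)L^{k-1},\qquad\text{and}\qquad|\partial A|\ge|A|^{1-1/k}\ \text{ if }0<v\le\tfrac12.
\end{equation}
For the first bound, let $\chi$ be $1$ on $A$ and $-1$ elsewhere, and let $\Inf_i$ be the average variance of $\chi$ on a line in direction $i$. This is at most the fraction of those lines that contain a wire of $\partial A$. The Efron--Stein inequality~\cite{ES81} gives $\sum_i\Inf_i\ge\operatorname{Var}\chi=4v(1-v)$.
The second bound follows from the inequality $|\partial A|\ge\min_{j\in[k]}j|A|^{1-1/j}L^{k/j-1}$ of Bollob\'as and Leader~\cite{BL91}, which holds for $0<v\le1/2$.

\section{Contraction costs}\label{sec:costs}

\begin{definition}[Monotone program]
A \emph{monotone program} for $G$ is a sequence of \emph{gates}, numbered $0,\dots,N-1$, of which the last computes $Z_G$. Each gate is the sum or product of two operands. An operand is an earlier gate, a tensor entry or a positive constant. The \emph{time} is $N$. The \emph{space} $S$ is the maximum over $i$ of the number of gates numbered at most $i$ that are operands of gates numbered above $i$.
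\end{definition}

Fix a program. For each $x\in[D]^E$, choose a \emph{trace} of the monomial $\mathbf M_x[V]$ as follows, starting at the last gate.
At a sum, move to an operand that contains the current monomial.
At a product, write the current monomial as a product of one monomial of each operand, and move to each operand whose factor is not $1$.
The trace ends in $n$ tensor entries. The products at which it branches are the nodes of a contraction tree $T_x$.
The program is \emph{single-tree} if the traces can be chosen so that all the $T_x$ are equal.

\begin{lemma}\label{lem:pin}
Suppose that the trace of $x$ reaches a gate or entry $g$ with the monomial $\mathbf M_x[U]$. Then $g$ alone determines $U$ and the restriction of $x$ to $\partial U$. If $g$ is the gate of a node $u$ of $T_x$, then $g$ also determines $E_u$ and the restriction of $x$ to $E_u$.
\end{lemma}

\begin{proof}
Let $\mathbf M'$ be any monomial of $g$. Since nothing cancels, $\mathbf M'\cdot\mathbf M_x[V\setminus U]$ is a monomial of $Z_G$. Hence $\mathbf M'=\mathbf M_y[U]$ for some $y$ that agrees with $x$ on $\partial U$. So $U$ and this restriction can be read from any monomial of $g$.
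For a node, apply this to the two operands. Their sets $U_1,U_2$ satisfy $E_u=\partial U_1\cup\partial U_2$.
\end{proof}

We say that the gate \emph{pins} these values. The order of the gates gives $T_x$ some further structure.

\begin{definition}[Nesting]
A \emph{nesting} of a contraction tree is a family of connected sets of nodes, called \emph{blocks}, built as follows. The set of all nodes is a block. In each block $B$ with more than one node, an edge $f(B)$ is chosen, and the two components of $B-f(B)$ are blocks.
\end{definition}

Let $h=\lceil\log N\rceil$, and write gate numbers as $h$-bit strings. For a string $z$ of length less than $h$, let $\mathcal L_z$ be the set of gates numbered at most $z01\cdots1$ that are operands of gates numbered at least $z10\cdots0$. These gates are in memory at the midpoint of the time interval described by $z$, so $|\mathcal L_z|\le S$.

\begin{lemma}\label{lem:nest}
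For each $x$, there is a nesting of $T_x$ and a string $z_x(B)$ for each block $B$, with the following properties.
\begin{enumerate}
\item If $B'\subseteq B$, then $z_x(B)$ is a prefix of $z_x(B')$. The string $z_x(\{u\})$ is the number of the gate of $u$.
\item If $|B|>1$, then $|z_x(B)|<h$, and some gate in $\mathcal L_{z_x(B)}$ pins $x$ on $E_{f(B)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Given a block $B$, let $z=z_x(B)$ be the longest common prefix of the gate numbers of its nodes. These numbers are distinct by Lemma~\ref{lem:pin}.
If $|B|>1$, then some begin with $z0$ and some with $z1$. As $B$ is connected, an edge joins a node of each kind. Let $f(B)$ be such an edge, and let $U$ be the set of leaves below it.
The part of the trace along $f(B)$ is a sequence of gates, each an operand of the next. The last one numbered at most $z01\cdots1$ lies in $\mathcal L_z$, and it pins $x$ on $\partial U=E_{f(B)}$.
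\end{proof}

\section{Sliced contraction trees}\label{sec:sliced}

A nesting can also be read as an arrangement of loops.

\begin{definition}[Sliced contraction tree]
A \emph{sliced contraction tree} is a contraction tree with a nesting and a set $A_B\subseteq E$ of \emph{sliced} wires for each block. We require that $A_B\subseteq A_{B'}$ whenever $B'\subseteq B$, and that $E_u\subseteq A_{\{u\}}$. Its \emph{time exponent} is $\max_u|A_{\{u\}}|$, and its \emph{space exponent} is $\max_{|B|>1}|E_{f(B)}\setminus A_B|$.
\end{definition}

When the sets $A_B$ are as small as possible, the exponents are the largest congestions of a node and of an internal edge.

\begin{lemma}\label{lem:run}
A sliced contraction tree with time exponent $t$ and space exponent $s$ gives a single-tree program with time at most $2nD^t$ and space at most $nD^s$.
\end{lemma}

\begin{proof}
Let $E_B=\bigcup_{u\in B}E_u$. A block has an input array on each edge that enters it from below and an output array on the edge that leaves it above. If it contains the root, its output is a scalar.
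We define a procedure for $B$ that is called with values for those wires of $E_B$ that are sliced in the enclosing block. For every extension of these values to $E_B$, it must add the product of the selected input entries to the selected output entry.

The procedure loops over the values of the remaining wires of $A_B\cap E_B$.
If $B=\{u\}$, each pass is one multiplication and one addition.
Otherwise each pass creates a zero array on $f(B)$, restricted to the current values. It then calls the lower block, calls the upper block, and frees the array.
This is correct by distributivity, because the wires common to the two blocks are exactly those in $E_{f(B)}$.

The loops around $u$ range over distinct wires of $A_{\{u\}}$, so $u$ accounts for at most $2D^t$ gates. The memory holds at most $n-2$ arrays of size $D^s$ and two scalars.
\end{proof}

\section{Contraction orders that vary from term to term}\label{sec:orders}

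\subsection{Beating every single tree}

Let $c\ge1$ be an integer and $b=2^{c+3}$. Let $w,r\ge b$ be powers of two, and put $m=wr$ and $M=m/b$. Note that $M\ge r\ge b$.
Take a field $\mathbb F$ of size $M$ and a subset $\Lambda\subseteq\mathbb F$ of size $b$.

The network has a set $Y=\Lambda\times\mathbb F$ of $m$ shared wires, and it has $k=M^{c+1}$ \emph{branches}, indexed by the polynomials $i$ of degree at most $c$ over $\mathbb F$.
Branch $i$ partitions $Y$ into the $M$ \emph{bundles}
\[
\{(j,i(j)+a):j\in\Lambda\},\qquad a\in\mathbb F,
\]
each of size $b$. It has private sets $P_i$ and $Q_i$ of $2m$ wires each. For each of its bundles $R$, it also has a private set $F_{i,R}$ of $c$ wires. Let $F_i=\bigcup_RF_{i,R}$, so that $|F_i|\le m$.
We call the sets
\[
Y\cup P_i,\qquad P_i\cup Q_i,\qquad Q_i\cup F_i,\qquad R\cup F_{i,R}
\]
\emph{cliques}. For each pair of wires in a common clique, there is one $2\times2$ tensor incident to those two wires. Thus $n=\Theta(km^2)$.

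Each branch will have a bottleneck at which, for every bundle $R$, one must enumerate either $R$ or $F_{i,R}$. The second choice pays off only if more than $c$ bits of uncertainty about $R$ remain. A few unsliced wires cannot be concentrated in the bundles of every branch. By contrast, the unknown position of one flipped bit leaves about $\log b>c$ bits of uncertainty in its bundle, whichever partition is used.

\begin{proposition}\label{prop:coded}
This network has a monotone program with time $O(n^22^{5m-r})$ and space at most $4w^r$.
\end{proposition}

\begin{proof}
Assign each tensor to one clique that contains its wires. Then $Z_G=\sum_y\prod_i\Phi_i(y)$, where
\[
\Phi_i(y)=\sum_{p,q,f}\alpha_i(y,p)\,\beta_i(p,q)\,\gamma_i(q,f)\prod_R\zeta_{i,R}(y_R,f_R).
\]
Here $y,p,q,f$ range over the assignments to $Y,P_i,Q_i,F_i$, and each factor is the product of the entries assigned to a clique. The factors are recomputed when needed, using $O(n)$ gates in total per term and constant space.

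Index the coordinates of $\{0,1\}^w$ by the vectors in $\mathbb F_2^{\log w}$. Call a word a \emph{codeword} if the indices of its ones sum to zero. Every word has exactly one coordinate whose flip makes it a codeword.
Divide $Y$ arbitrarily into $r$ groups of $w$ wires, and call $\bar y$ a \emph{center} if it is a codeword in each group. The \emph{cell} of $\bar y$ consists of the $w^r$ assignments obtained by flipping one bit in each group. The cells partition $\{0,1\}^Y$.

We process one cell at a time and, within it, one branch at a time. Two arrays indexed by the cell hold $\Phi_i$ and the product over the previous branches.
For a set $J$ of bundles of branch $i$, let $C_J$ be the set of $y$ in the cell that differ from $\bar y$ in exactly the bundles of $J$. If $C_J$ is nonempty, then $|J|\le r$.
Divide the values of $q$ into chunks of size $2^{(c+1)r}$.
For each $J$ with $C_J\ne\emptyset$, each assignment $f_J$ to $\bigcup_{R\in J}F_{i,R}$, and each chunk $\Gamma$, do the following.
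\begin{enumerate}
\item For each $q\in\Gamma$, compute and store
$\displaystyle\psi(q)=\sum_{f\text{ extending }f_J}\gamma_i(q,f)\prod_{R\notin J}\zeta_{i,R}(\bar y_R,f_R)$.
\item For each $p$ in turn, compute the scalar $\omega=\sum_{q\in\Gamma}\beta_i(p,q)\psi(q)$. Then, for each $y\in C_J$, add
$\omega\,\alpha_i(y,p)\prod_{R\in J}\zeta_{i,R}(y_R,f_R)$ to $\Phi_i(y)$.
\end{enumerate}
Since $y_R=\bar y_R$ for $y\in C_J$ and $R\notin J$, every term of $\Phi_i(y)$ is added exactly once.
The space is $2w^r+2^{(c+1)r}+O(1)\le4w^r$.

For a fixed branch, the number of triples $(\bar y,J,f_J)$ is at most
\[
\frac{2^m}{w^r}\Big(\frac{\mathrm eM}{r}\Big)^r2^{cr}=2^m\Big(\frac{\mathrm e}{8}\Big)^r\le2^{m-r}.
\]
For each triple, the sums $\psi$ have at most $2^{3m}$ terms in all, and the sums $\omega$ have $2^{4m}$.
Each of the $2^m$ values $\Phi_i(y)$ is updated at most $2^{cr}\cdot2^{2m-(c+1)r}\cdot2^{2m}=2^{4m-r}$ times.
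So each branch takes $O(n2^{5m-r})$ gates, and there are $k\le n$ branches.
\end{proof}

\begin{proposition}\label{prop:single}
Every single-tree program for this network with $\log S\le r(w/b)^{c/(c+1)}$ has time $N\ge2^{5m-r/2}/n$.
\end{proposition}

\begin{proof}
Let $T$ be the tree and $s=\log S$. The hypothesis says that $s\le M(r/M)^{1/(c+1)}$, and in particular $s\le m$.

We first locate the bottlenecks. Two wires in a clique share a leaf, so their routings share its parent. By the Helly property of subtrees, the routings of all the wires in a clique have a common node.
Choose such nodes $o_i,o_i',o_i''$ for $Y\cup P_i$, $P_i\cup Q_i$ and $Q_i\cup F_i$. Let $u_i$ be the node that lies on all three paths between them. Then $P_i\cup Q_i\subseteq E_{u_i}$.
If $o$ is a common node for $R\cup F_{i,R}$, then $u_i$ lies on the path from $o$ to $o_i$ or on the path from $o$ to $o_i''$. Hence
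\begin{equation}\label{eq:either}
R\subseteq E_{u_i}\quad\text{or}\quad F_{i,R}\subseteq E_{u_i}\qquad\text{for every bundle $R$ of branch $i$.}
\end{equation}

If all the $u_i$ coincide, then this node has congestion at least $8m$, and $N\ge2^{8m}$ by Lemma~\ref{lem:pin}.
Otherwise, for each $x$, let $B_x$ be the smallest block that contains all the $u_i$ in the nesting of Lemma~\ref{lem:nest}. The edge $f(B_x)$ separates some $u_i$ from some $u_j$, so it lies on the walk through $u_i,o_i,o_j,u_j$. Therefore $E_{f(B_x)}$ contains a set $C_x$ equal to $P_i$, $Y$ or $P_j$.

Label $x$ by $(z_x(B_x),C_x)$. The sum of $2^{-|z|}$ over all possible labels $(z,C)$ is $(k+1)h$. So some label $(z,C)$ belongs to at least a fraction $2^{-|z|}/((k+1)h)$ of the assignments. Let $X$ be uniform on those assignments.
As in the chain-rule proof of Shearer's lemma~\cite{Rad03}, order the wires and put $\mu_e=H(X_e\mid X_{<e})\in[0,1]$. Then $\mu(F)\le H(X_F)$ for every $F\subseteq E$, with equality for $F=E$.
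Now $X_C$ is pinned by a gate in $\mathcal L_z$, and $X_{E_{u_i}}$ is pinned by a gate whose number begins with $z$. Hence
\[
\sum_{e\in E}(1-\mu_e)\le|z|+\log((k+1)h),\qquad\mu(C)\le s,\qquad\mu(E_{u_i})\le h-|z|.
\]
Adding the first and third inequalities gives, for every $i$,
\begin{equation}\label{eq:cost}
h+\log((k+1)h)\ge|E_{u_i}|+\sum_{e\notin E_{u_i}}(1-\mu_e).
\end{equation}

If $C=P_j$, take $i\ne j$. The wires in $P_i\cup Q_i\cup P_j$ contribute at least $6m-s\ge5m$ to the right side.

Suppose that $C=Y$. By~\eqref{eq:either}, the wires in $R\cup F_{i,R}$ contribute at least $b-(\mu(R)-c)^+$. So the right side of~\eqref{eq:cost} is at least $5m-\sum_R(\mu(R)-c)^+$.
Let $\nu$ be a sum of independent indicators with means $\mu_e$ for $e\in R$. Then
\[
(\mu(R)-c)^+\le\E(\nu-c)^+\le\E\binom{\nu}{c+1}=\sum_{I\subseteq R,\ |I|=c+1}\ \prod_{e\in I}\mu_e.
\]
A random bundle of a random branch is the graph over $\Lambda$ of a random polynomial of degree at most $c$, whose values at any $c+1$ points are independent and uniform. The mean of the last sum is therefore at most $(\mu(Y)/M)^{c+1}/(c+1)!$. So some branch has
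\[
\sum_R(\mu(R)-c)^+\le\frac M2\Big(\frac sM\Big)^{c+1}\le\frac r2.
\]

In both cases $(k+1)h2^h\ge2^{5m-r/2}$. We may assume that $h\le5m$. The claim follows, because $N\ge2^{h-1}$ and $n\ge k\binom{4m}{2}\ge10m(k+1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:separation}]
In both parts, $N$ and $S$ are the bounds of Proposition~\ref{prop:coded}.
For the first, take $c=1$ and $r=\Theta(\log^2m)$. Then $n=\Theta(m^4)$ and $S=2^{O(\log^3n)}$. The factor $2^{r/2}$ is superpolynomial in $n$. By Proposition~\ref{prop:single}, a single-tree program with time $Nn^{O(1)}$ needs space more than $2^{\sqrt{rM}}=2^{n^{\Omega(1)}}$ once $m$ is large.

For the second, let $w$ be the largest power of two that is at most $1/(20\varepsilon)$. Let $c=\lfloor\sqrt{\log w}\rfloor$, so that $w\ge b$ for small $\varepsilon$, and let $r$ tend to infinity. Then $n$ is polynomial in $r$. Since $5m\varepsilon\le r/4$, we have $N^{1+\varepsilon}n^{O(1)}\le2^{5m-3r/4}n^{O(1)}$, which is eventually below the bound of Proposition~\ref{prop:single}. As $\log S\le2r\log w$, a single-tree program with this time needs space $S^K$ for
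\[
K=\frac{(w/b)^{c/(c+1)}}{2\log w}=\varepsilon^{-1}2^{-O(\sqrt{\log(1/\varepsilon)})}.\qedhere
\]
\end{proof}

\subsection{Returning to a single tree}

We now start from an arbitrary monotone program with $D=2$. There may be far too many trees $T_x$ to pass to the most common one. Instead we slice the tree of a typical $x$. A wire will be sliced as soon as the current time interval, together with the earlier wires, predicts its value.

Given a nesting, a \emph{fractional slicing with space exponent at most $s$} assigns a vector $\sigma_B\in[0,1]^E$ to each block. We require that $\sigma_B\le\sigma_{B'}$ for $B'\subseteq B$, that $\sigma_{\{u\}}=1$ on $E_u$, and that $(1-\sigma_B)(E_{f(B)})\le s$ for $|B|>1$. Its time exponent is $\max_u\sigma_{\{u\}}(E)$.

\begin{proposition}\label{prop:fractional}
Let $0<\beta<1/2$. For some $x$, the nesting of Lemma~\ref{lem:nest} has a fractional slicing whose time and space exponents are at most
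\[
t=\frac{\log N+1}{1-H_2(\beta)}\qquad\text{and}\qquad s=\frac{\log(16nh^3S)}{\log(1/(1-\beta))}.
\]
\end{proposition}

\begin{proof}
Let $\mathcal P_x$ be the polytope of fractional slicings for $x$ with space exponent at most $s$. It contains the all-ones slicing. Let $t^*$ be the least time exponent attained in any $\mathcal P_x$. By the minimax theorem, each $x$ has a distribution $\nu_x$ on the nodes of $T_x$ such that
\begin{equation}\label{eq:minimax}
\E_{u\sim\nu_x}\,\sigma_{\{u\}}(E)\ge t^*\qquad\text{for every }\sigma\in\mathcal P_x.
\end{equation}

Put $\gamma=1/(4h)$ and $\eta=\gamma^2/(nh)$. Draw $X$ uniformly from $\{0,1\}^E$. Draw a node $u$ of $T_X$ from $\nu_X$ with probability $1-\gamma$, and uniformly otherwise. Let $\tau=z_X(\{u\})$ be the number of its gate. Order the wires. Whenever $X=x$ is compatible with $\tau$ beginning with $z$, define
\[
p_z(e,x)=\Pr[X_e=x_e\mid X_{<e}=x_{<e},\ \tau\text{ begins with }z].
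\]
Every node has positive probability, so this is defined for all prefixes $z$ of every $z_x(B)$.
Let $\sigma^x_B$ be $1$ at $e$ if $p_z(e,x)\ge1-\beta$ for some prefix $z$ of $z_x(B)$, including the whole string, and $0$ otherwise.
These vectors increase as the blocks shrink. By Lemma~\ref{lem:pin}, $\sigma^x_{\{u\}}=1$ on $E_u$.

We check the space condition first. Call $(x,z)$ \emph{bad} if some gate in $\mathcal L_z$ pins values that agree with $x$ on its set $F=\partial U$, and $\prod_{e\in F}p_z(e,x)<\eta/S$.
Given that $\tau$ begins with $z$, the probability of $x$ is $\prod_ep_z(e,x)$. For fixed values on $F$, the sum of $\prod_{e\notin F}p_z(e,x)$ over the other coordinates is at most $1$, as one sees by summing them out from last to first.
Each gate therefore accounts for probability at most $\eta/S$. So the probability that $(X,z)$ is bad for some proper prefix $z$ of $\tau$ is at most $h\eta$.

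Call $x$ bad if $(x,z_x(B))$ is bad for some block with $|B|>1$. Given such an $x$, we have $u\in B$ with probability at least $\gamma/n$. Hence $X$ is bad with probability at most $nh\eta/\gamma=\gamma$.
If $x$ is not bad and $j$ wires of $E_{f(B)}$ have $\sigma^x_B=0$, then Lemma~\ref{lem:nest} gives $(1-\beta)^j\ge\eta/S$, that is, $j\le s$. Thus $\sigma^x\in\mathcal P_x$, and~\eqref{eq:minimax} yields
\begin{equation}\label{eq:lower}
\E\,\sigma^X_{\{u\}}(E)\ge(1-\gamma)^2t^*.
\end{equation}

We now bound the same expectation from above. Fix $e$. Let $\Omega_e$ be the event that, given $X_{<e}$ and some prefix of $\tau$, one value of $X_e$ has probability at least $1-\beta$. Let $Z$ be the shortest such prefix, or $\tau$ if there is none.
Given $X_{<e}$, each possible event $Z=z$ is just the event that $\tau$ begins with $z$. Hence
\[
H(X_e\mid X_{<e},\tau)\le H(X_e\mid X_{<e},Z)\le1-(1-H_2(\beta))\Pr[\Omega_e].
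\]
The left sides sum to $H(X\mid\tau)\ge|E|-\log N$. It follows that
\[
\E\,\sigma^X_{\{u\}}(E)\le\sum_e\Pr[\Omega_e]\le\frac{\log N}{1-H_2(\beta)}.
\]
Together with~\eqref{eq:lower} and $(1-\gamma)^{-2}\le1+1/h$, this gives $t^*\le t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:simulation}]
Choose $\beta=\Theta(\varepsilon/\log(1/\varepsilon))$ with $1/(1-H_2(\beta))\le1+\varepsilon/3$, and take $\sigma$ from Proposition~\ref{prop:fractional}.
Draw independent uniform thresholds $\theta_e\in(0,1]$. Put $e$ in $A_B$ if the $e$th coordinate of $\sigma_B$ is at least $\theta_e$. This always gives a sliced contraction tree.
Each of the $2n-3$ numbers $|A_{\{u\}}|$ and $|E_{f(B)}\setminus A_B|$ is a sum of independent indicators. By the Chernoff bound, it exceeds $1+\varepsilon/3$ times its mean by more than $O(\varepsilon^{-1}\log n)$ with probability less than $1/(2n)$.
So some choice of thresholds has time exponent at most $(1+\varepsilon)\log N+O(\varepsilon^{-1}\log n)$ and space exponent $O(\beta^{-1}\log(nS\log N))$. Apply Lemma~\ref{lem:run}.
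\end{proof}

\section{Grids}\label{sec:grids}

In this section, implied constants depend only on $d$. \emph{Layer $q$} is the set $\{q\}\times[L]^{d-1}$. Wires within a layer are \emph{transverse}, and the others are \emph{longitudinal}. We write
\[
\rho=\ell/\Delta^{1/(d-1)}\qquad\text{and}\qquad\lambda=\log\rho.
\]

\subsection{Upper bound}

We bisect the length of the grid as in~\cite{AC17}, but we stop at slabs of thickness about $\Delta^{1/(d-1)}$. In such a slab, slicing the surface of one small box shrinks all the remaining cuts of the sweep at once.

\begin{proof}[Proof of Theorem~\ref{thm:grid}, upper bound]
Let $\delta=\lceil\Delta+\log n\rceil\le W$, and let $b$ be the smaller of $L$ and $\lceil(\delta+2L^{d-2})^{1/(d-1)}\rceil$. Then $\Delta\le b^{d-1}=O(\Delta)$.
Divide the grid into slabs of $b$ layers, the last possibly thinner. In each slab, let $Q$ be the box over $[b]^{d-1}$.
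The contraction tree has a spine that absorbs the slabs in order. Within a slab, it first absorbs $Q$ and then the other vertices one at a time in lexicographic order. The subtree for $Q$ is formed by repeatedly halving a longest side.

The nesting first splits at the spine edges between slabs, in balanced fashion. At each split we slice $\delta$ of the $W$ wires of the edge. Each slab inherits at most $\delta\lceil\log(\ell/b)\rceil\le\Delta\lambda+O(\Delta)$ sliced wires, where we use $\lambda\le\log n$ and $\Delta\ge\log^2n$.

Within a slab, slice the $O(\Delta)$ wires of $\partial Q$ and split off the subtree for $Q$. Split that subtree from the top down, slicing each halving plane. The sizes of the planes along a branch are bounded by a geometric series, so this adds $O(b^{d-1})$ wires. None of these splits leaves a wire unsliced.

Then split the remaining spine edges of the slab in any order. There are none if $b=L$.
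Below such an edge lies the union of $Q$ and a lexicographic initial segment of the grid. Its boundary outside $\partial Q$ has at most one longitudinal wire on each of the $W-b^{d-1}$ lines that miss $Q$, and none on the other lines. It also has at most $1+L+\dots+L^{d-2}\le2L^{d-2}$ transverse wires. So at most $W-\delta$ wires are unsliced.

Every node has congestion at most $W+O(\Delta)$. The time exponent is thus at most $W+\Delta\lambda+O(\Delta)$, and the space exponent is at most $W-\delta$. Lemma~\ref{lem:run} finishes the proof, since $nD^{W-\delta}\le D^{W-\Delta}$.
\end{proof}

\subsection{Lower bound}

Theorem~\ref{thm:simulation} loses too much to be used here, so we count directly.

\begin{lemma}\label{lem:count}
For every monotone program there is an $x$ with the following property. If $u$ is a node of $T_x$ and $B_1,\dots,B_k$ are $k\ge0$ blocks that properly contain $\{u\}$, then
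\[
|E_u\cup E_{f(B_1)}\cup\dots\cup E_{f(B_k)}|\le\log_D(2N)+k\log_D(2hS).
\]
\end{lemma}

\begin{proof}
By Lemmas~\ref{lem:pin} and~\ref{lem:nest}, the values of $x$ on this union are pinned by gates $g_0,\dots,g_k$. Here $g_0$ is the gate of $u$, and each other $g_i$ lies in $\mathcal L_z$ for a proper prefix $z$ of the number of $g_0$. There are at most $N(hS)^k$ such tuples. If a tuple pins more wires than the stated bound, a random $x$ agrees with it with probability less than $1/(2N(2hS)^k)$. The sum over all $k$ and all tuples is less than $1$.
\end{proof}

The rest of the argument concerns only trees.

\begin{proposition}\label{prop:grid}
Let $1\le\Delta\le W$. Suppose that a contraction tree of the grid has a nesting in which
\begin{equation}\label{eq:union}
|E_u\cup E_{f(B_1)}\cup\dots\cup E_{f(B_k)}|\le t+k(W-\Delta)
\end{equation}
for all $u$ and $B_1,\dots,B_k$ as in Lemma~\ref{lem:count}. Then $t\ge W+\Delta\lambda-O(\Delta)$.
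\end{proposition}

We will find about $\lambda$ cuts along one chain of blocks, each with $W$ wires in its own part of the grid.
We begin with three reductions.
If $\ell<3L$, we count only vertices and wires in the subgrid $[L]^d$. This preserves~\eqref{eq:union} and changes $\lambda$ by $O(1)$, so we may assume that $\ell=L$ or $\ell\ge3L$. The extra leaves play no part below.
Next, $W\le\Delta\rho^{d-1}$, so the claim is trivial for bounded $\rho$. We assume that $\rho$ exceeds a large constant.
Finally, we may assume that $t\le W+\Delta\lambda$. By~\eqref{eq:union}, every node and edge then has congestion at most $W+\Delta\lambda$.

Let $\pi$ be a node or edge of the tree. Let $y_q$ be the number of wires of $E_\pi$ within layer $q$. Let $m_q$ be the number of vertices of layer $q$ outside the side that holds the most of that layer, or $W/2$ if this is smaller. With $\theta=(d-2)/(d-1)$, we have
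\begin{equation}\label{eq:layer}
y_q\ge\frac{4m_q(1-m_q/W)}{L}\ge\frac{2m_q}{L},\qquad\text{and}\qquad y_q\ge m_q^\theta\ \text{ if }m_q>0.
\end{equation}
If one side holds a majority of the layer, this is~\eqref{eq:iso}. Otherwise the sides have densities $v_i\le1/2$ in the layer, and~\eqref{eq:iso} gives $y_q\ge2\sum_iv_i(1-v_i)W/L\ge W/L=W^\theta$.

Say that $\pi$ \emph{splits at $p$} if no side holds more than half of each of the layers $p$ and $p+1$.

\begin{lemma}\label{lem:long}
If $\pi$ splits at $p$ and $q\le p<q'$, then $E_\pi$ has at least $W-m_q-m_{q'}$ longitudinal wires between layers $q$ and $q'$.
\end{lemma}

\begin{proof}
If different sides hold majorities of the two layers, then at least this many lines start in one of these sides and end in the other.
If the same side holds both majorities, it holds at most half of layer $p$ or of layer $p+1$. There are then at least $W/2-m_q$ wires before that layer and $W/2-m_{q'}$ after it.
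If only one layer, say $q$, has a majority side, then that side holds at most half of layer $q'$. This gives $W/2-m_q$ wires, and $m_{q'}=W/2$.
If neither has one, the bound is zero.
\end{proof}

\begin{lemma}\label{lem:flat}
After possibly applying a symmetry of the grid, there is an interval $J\subseteq[\ell/3,2\ell/3]$ of $\Omega(\ell)$ integers such that every $\pi$ that splits at a point of $J$ has $\sum_qy_q=O(\Delta\lambda)$.
\end{lemma}

\begin{proof}
Suppose that $\pi$ splits at $p$. Put $y=\sum_qy_q$, $m=\min_{q\le p}m_q$ and $m'=\min_{q>p}m_q$. Lemma~\ref{lem:long} and the bound on congestions give
\begin{equation}\label{eq:excess}
y-m-m'\le\Delta\lambda.
\end{equation}
If $\ell\ge3L$, let $J$ consist of all integers in $[\ell/3,2\ell/3]$. There are at least $L$ layers on each side, so~\eqref{eq:layer} gives $y\ge2(m+m')$. Hence $y\le2\Delta\lambda$.
If $\ell=L$, the direction must be chosen to suit the tree. This is done in Appendix~\ref{app:cube}.
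\end{proof}

Put $\kappa=2(d-1)$ and $a=\lceil2\kappa(2\Delta)^{1/(d-1)}\rceil$. The next lemma says that a cut either has $W$ wires near $p$ or pays for spreading them out.

\begin{lemma}\label{lem:window}
If $\pi$ splits at $p\in J$, then there is an integer $r\ge1$ such that $E_\pi$ has at least $W$ wires with both ends in the layers of the \emph{window} $(p-r,p+r]$. If $r>a$, it has at least $W+\Delta r/a$ such wires.
\end{lemma}

\begin{proof}
Let $Y_j=y_{p+1}+\dots+y_{p+j}$. Scan $j=1,2,\dots$ and stop at the first $j=k$ with $m_{p+k}\le Y_k/2$.
At each earlier step,~\eqref{eq:layer} gives $Y_j>0$ and $y_{p+j}\ge Y_j^\theta/2$. By concavity,
\[
Y_j^{1-\theta}-Y_{j-1}^{1-\theta}\ge(1-\theta)Y_j^{-\theta}y_{p+j}\ge1/\kappa.
\]
So $Y_j\ge(j/\kappa)^{d-1}$ as long as the scan has not stopped. If it never stopped, $E_\pi$ would have at least $(\ell/3\kappa)^{d-1}=\Delta(\rho/3\kappa)^{d-1}$ transverse wires. This contradicts Lemma~\ref{lem:flat}, since $\rho$ is large.

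Scan the layers $p,p-1,\dots$ in the same way, obtaining $k'$ and $Y'_{k'}$. Let $r=\max(k,k')$. By Lemma~\ref{lem:long}, the number of wires of $E_\pi$ in the window is at least
\[
W+\tfrac12(Y_k+Y'_{k'})\ge W+\tfrac12\big((r-1)/\kappa\big)^{d-1}.
\]
If $r>a$, the last term is at least $\frac12(r/2\kappa)^{d-1}\ge\Delta(r/a)^{d-1}\ge\Delta r/a$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:grid}]
For each layer $p$, choose a node $o(p)$ none of whose sides holds more than half of that layer. One is found by descending from the root for as long as some child holds a majority.
The node $o(p)$ splits at $p$. So does every edge that separates $o(p)$ from $o(p+1)$.

Let $K=\lfloor\log(|J|/9a)\rfloor=\lambda-O(1)$ and $J_K=J$. For $i=K,K-1,\dots,1$, we choose a point $p_i\in J_i$, a node or edge $\pi_i$ that splits at $p_i$, and an interval $J_{i-1}\subseteq J_i$.
We maintain a block $B$ that contains $o(p)$ for all $p\in J_i$, starting with the set of all nodes.
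At step $i$, replace $B$ by the smallest block with this property.
If $B=\{u\}$, take $\pi_i=u$ and any $p_i\in J_i$.
Otherwise $f(B)$ separates $o(p_i)$ from $o(p_i+1)$ for some $p_i\in J_i$, and we take $\pi_i=f(B)$.
Delete from $J_i$ the points at distance less than $2ia$ from $p_i$, and let $J_{i-1}$ be the longer remaining interval. Then
\[
\frac{|J_{i-1}|}{2^{i-1}}\ge\frac{|J_i|}{2^i}-\frac{4ia}{2^i}.
\]
Since $|J_K|/2^K\ge9a$ and $\sum_i4i/2^i\le8$, no interval is empty. By construction, $|p_j-p_i|\ge2ja$ whenever $j>i$.

Let $r_i$ be given by Lemma~\ref{lem:window} for $\pi_i$ and $p_i$.
If $r_j\le ja$ for all $j$, put $i=1$ and $I=\{2,\dots,K\}$.
Otherwise let $i$ be the largest index with $r_i>ia$, and put $I=\{j\in[K]:ja\ge r_i\}$.
In both cases, any $j>j'$ in $I\cup\{i\}$ satisfy $r_j+r_{j'}\le2ja$. So the windows of these indices are pairwise disjoint.

Let $u$ be $\pi_i$ if it is a node, and an end of $\pi_i$ otherwise, so that $E_{\pi_i}\subseteq E_u$. Each $\pi_j$ with $j\in I$ is either $u$ or the edge $f(B)$ of a block containing $u$.
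In the first case,~\eqref{eq:union} gives $KW\le t+(K-1)(W-\Delta)$.
In the second, it gives
\[
(|I|+1)W+\Delta r_i/a\le t+|I|(W-\Delta),
\]
and $|I|\ge K-r_i/a$. Either way, $t\ge W+(K-1)\Delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:grid}, lower bound]
We may assume that $\log_DN\le W+\Delta\lambda\le n$. Then $\log_D(2h)\le\log n+3$. By Lemma~\ref{lem:count}, condition~\eqref{eq:union} holds with $t=\log_D(2N)$ and with $\Delta'=\Delta-\log n-3\ge1$ in place of $\Delta$. Replacing $\Delta$ by $\Delta'$ only increases $\lambda$, so Proposition~\ref{prop:grid} gives $t\ge W+\Delta'\lambda-O(\Delta)$. Finally, $(\Delta-\Delta')\lambda=O(\log^2n)=O(\Delta)$.
\end{proof}

\section{Extensions and generalizations}\label{sec:extensions}

Our lower bounds use only that the output of the program has the same monomials as $Z_G$. They therefore apply to programs with complex constants in which no monomial ever cancels.
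They also apply to $(\min,+)$ programs that minimize the sum of the selected entries and are correct on all real inputs. The reduction is the standard one~\cite{JS82}. Scaling the inputs shows that the exponent vectors produced by such a program have the same convex hull as those of $Z_G$. This hull is a $0/1$ polytope, so its only integer points are its vertices, and the two sets of monomials coincide.
Our algorithms work over any commutative semiring.

Theorem~\ref{thm:simulation} nearly preserves the time exponent. One can instead nearly preserve the space exponent. Taking $\beta=1/2-\Theta(\varepsilon)$ in Proposition~\ref{prop:fractional} and rounding as before gives a sliced contraction tree with space $S^{1+\varepsilon}(n\log N)^{O(1/\varepsilon)}$ and time $(nN)^{O(1/\varepsilon^2)}$.

The restriction to monotone programs matters. Cancellation speeds up the contraction of some networks even when the entries are generic~\cite{Bra26}, and particular tensors may have low rank or symmetry. Our lower bounds say nothing about such methods. Also, the networks of Theorem~\ref{thm:separation} were built for the purpose, and the relative saving in the time exponent on them is small.

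\section{Conclusion}\label{sec:conclusion}

For monotone contraction in bounded space, a single contraction tree can be far from optimal in its use of space. We have bounded the loss nearly tightly at bond dimension two, and we have shown that a sliced tree is optimal on grids up to $O(\Delta)$ in the time exponent. The following questions remain.
\begin{itemize}
\item Does a separation like Theorem~\ref{thm:separation} hold for graphs of bounded degree without hyperedges, or for networks that come from quantum circuits of interest?
\item How much time can be saved by varying the contraction order when the space is held fixed?
\item What is the $O(\Delta)$ term in Theorem~\ref{thm:grid}? On squares and cubes it is of leading order when $\Delta$ is a constant fraction of $W$.
\item Theorem~\ref{thm:simulation} is an existence statement. How well can the best sliced contraction tree for a given space bound be approximated in polynomial time?
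\end{itemize}

\appendix

\section{Choosing a direction in a cube}\label{app:cube}

\begin{proof}[Proof of Lemma~\ref{lem:flat} for $\ell=L$]
Let $\xi>0$ be a sufficiently small constant depending on $d$. The constants in $O(\xi^2)$ below do not depend on $\xi$. Since $\rho$ is large, so is $L\ge\rho$, and all congestions are at most $W+\Delta\lambda\le(1+\xi^2)W$.

We first find an edge that nearly bisects the cube. Descend from the root, always to the child that holds more of the cube. Stop at the first child whose set $U$ has density $v\le1/2-\xi$.
We claim that $v\ge1/2-2\xi$. Otherwise the sides of the parent have densities $v_1,v_2,v_3$ that sum to $1$ and are at most $1/2+\xi$, $1/2-2\xi$ and $1/2-2\xi$, respectively. Then
\[
\sum_iv_i^2\le(1/2+\xi)^2+(1/2-2\xi)^2+\xi^2=1/2-\xi+6\xi^2.
\]
By~\eqref{eq:iso}, the congestion of the parent is at least $2(1-\sum_iv_i^2)W\ge(1+2\xi-12\xi^2)W$, which is too large.

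Next we show that almost all of $\partial U$ points in one direction. This is an elementary analogue of the theorem of Friedgut, Kalai and Naor~\cite{FKN02}.
Let $\chi$ be the $\pm1$ indicator of $U$ on the cube. Let $\chi=\sum_{I\subseteq[d]}\chi_I$ be its Efron--Stein decomposition, so that $\Inf_i=\sum_{I\ni i}\|\chi_I\|^2$. We have $\operatorname{Var}\chi\ge1-16\xi^2$ and $\sum_i\Inf_i\le1+\xi^2$. Hence $\sum_{|I|\ge2}\|\chi_I\|^2\le17\xi^2$.

Fix $i\ne j$ and write a vertex as $(\alpha,\beta)$, where $\alpha$ is coordinate $i$. Draw $\alpha_1,\alpha_2,\alpha_3,\beta_1,\beta_2,\beta_3$ independently and uniformly. The events
\[
\chi(\alpha_1,\beta_3)\ne\chi(\alpha_2,\beta_3)\qquad\text{and}\qquad\chi(\alpha_3,\beta_1)\ne\chi(\alpha_3,\beta_2)
\]
are independent, with probabilities at least $\Inf_i/2$ and $\Inf_j/2$.
If both occur, the $3\times3$ array of values of $\chi$ is not a function of the row plus a function of the column, because such a sum would take at least three values. So one of its nine $2\times2$ subarrays has a nonzero alternating sum.
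Each alternating sum is an even integer with mean square $4\sum_{I\ni i,|I|\ge2}\|\chi_I\|^2$. It is therefore nonzero with probability at most $17\xi^2$. Thus $\Inf_i\Inf_j=O(\xi^2)$.
The largest influence is at least $1/(2d)$. So the others are $O(\xi^2)$, and the largest is $1-O(\xi^2)$. Declare its direction to be longitudinal. Then $\partial U$ has $O(\xi^2)W$ transverse wires.

Call a layer \emph{full} if $U$ holds at least $0.9W$ of its vertices, and \emph{empty} if $U$ holds at most $0.1W$.
By~\eqref{eq:layer}, the average of $m_q/W$ for this edge is $O(\xi^2)$. So all but $O(\xi^2)L$ layers are full or empty, and $(v\pm O(\xi^2))L$ layers are full. In particular, both kinds occur.
Between a full layer and an empty one there are at least $0.8W$ wires of $\partial U$, so the kind changes only once. After a reflection, the full layers come first.
The first empty layer then has index at most $(1/2-\xi/2)L$. No later layer has half of its vertices in $U$, since that would take another $0.4W$ wires.

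Let $J$ be the set of integers in $[(1/2-\xi/2)L,(1/2-\xi/4)L]$, and suppose that $\pi$ splits at $p\in J$.
Since $U$ is a side of an edge of the same tree, either $U$ or its complement lies within one side of $\pi$. The complement holds more than half of each of the layers $p$ and $p+1$, so it must be $U$.
A full layer now shows that the number $m$ in~\eqref{eq:excess} is at most $0.1W$. By~\eqref{eq:layer},
\[
y\ge p\cdot\frac{3.6m}{L}+(L-p)\cdot\frac{2m'}{L}\ge(1+\xi/2)(m+m').
\]
Together with~\eqref{eq:excess}, this gives $y\le(1+2/\xi)\Delta\lambda$.
\end{proof}

\end{document}
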